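# The last iterate of incremental projection algorithms with constant stepsize: a sharp dimension-free bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incremental gradient projection algorithm with parameter $\mu\ge0$ for minimizing a sum of $M$ convex, differentiable, $L$-Lipschitz functions over an intersection of closed convex sets. The order of the components is fixed and the stepsize $\alpha$ is constant. Wu, Shi and Chen bounded the lower limit of the objective error by $\frac52\alpha M^2L^2$. We determine how much of this bound survives for the last iterate. Let the initial distance to the solution set be at most $D$, where $\alpha ML\le D\le n\alpha ML$, and let $n$ exceed an absolute constant. Then the worst-case error after $n$ cycles, over all dimensions, is within absolute factors of
$$\frac{D^2}{n\alpha}+\alpha M^2L^2\,\frac{\log(n+1)}{\log\log(16+\min\{n,Q\})},\qquad Q=\max\{1,(1-\mu)M\}.$$
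The lower bound uses unconstrained problems. For the classical incremental method ($\mu=0$), the result improves both the known upper and the known lower bounds. In infinite dimensions the upper limit of the error can be infinite.

**Keywords:** Composite minimization, incremental gradient method, last iterate, lower bound.

**2020 MSC:** 90C25, 90C60, 65K05.

## 1. Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $H$. Consider the problem
$$\min_{x\in C:=\bigcap_{i=1}^NC_i} f(x)=\sum_{j=1}^Mf_j(x). \tag{1.1}$$
Throughout, each $f_j$ is convex and differentiable with $\|\nabla f_j\|\le L$ on $H$. The solution set $S$ is assumed nonempty, and $f^*$ is the optimal value.

For large $M$ it is common to process one component at a time. Yang and Xu [17] followed each cycle of incremental gradient steps by an average of projections. Shi, Ansari, Wen and Yao [14] added a parameter $\mu$, using weights that go back to Bertsekas [4].

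**Algorithm 1.1.** Fix $\mu\ge0$, $\alpha>0$, and $\beta_i>0$ with $\sum_i\beta_i=1$. Starting from $x_0\in H$, put $x_{n,0}=x_n$ and
$$\begin{cases}x_{n,j}=x_n-\alpha\sum_{k=1}^j\omega_{k,j}\nabla f_k(x_{n,k-1}),& j=1,\dots,M,\\[2pt] x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}(x_{n,M}),\end{cases} \tag{1.2}$$
where $P_{C_i}$ is the projection onto $C_i$ and
$$\omega_{k,j}=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}}.$$

Without constraints, $\mu=0$ gives the incremental gradient method and $\mu\to\infty$ gives steepest descent. Wu, Shi and Chen [16, Proposition 3.1], extending a result of Nedić and Bertsekas [12], proved that
$$\liminf_{n\to\infty}f(x_n)\le f^*+\tfrac52\alpha M^2L^2. \tag{1.3}$$
This estimate does not depend on $\mu$, and it does not say which iterates are good. Selecting them by their values requires extra passes through all the components, so one would like a bound for $x_n$ itself.

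For $M=1$, the last iterate is known to lose a logarithmic factor. See Shamir and Zhang [13], Harvey et al. [7], and, for the exact constant-stepsize bound, Zamani and Glineur [18]. Beretta et al. [2, 3] recently obtained sharp results in fixed dimension and for stochastic subgradients. For incremental methods, last-iterate upper bounds were given by Cai and Diakonikolas [6] and by Liu and Zhou [8], with improvements for random orders in [9].

In our setting with $\mu=0$ and $N=1$, the bound of [8] has order $D^2/(n\alpha)+\alpha M^2L^2\log n$. The lower bounds known to us for the second term are $\alpha M^2L^2$, from unfavorable orders [5, Section 8.2], and $\alpha ML^2\log(nM)$, from [18] with identical components. They leave open whether the loss from the order and the loss from the last iterate multiply.

This paper shows that they do, apart from a double logarithm which is really present. Put
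$$Q=\max\{1,(1-\mu)M\},\qquad \Gamma_n=\frac{\log(n+1)}{\log\log(16+\min\{n,Q\})}. \tag{1.4}$$
We prove that the second term is at most of order $\alpha M^2L^2\Gamma_n$ (Theorem 3.3). For every $M$ and $\mu$ and all large $n$, this order is attained by an unconstrained problem whose dimension may depend on $n$ and $M$ (Theorem 3.5). Thus the loss is of order $\log n$ when $\mu\ge1$. When $\mu=0$, it is of order $\log n/\log\log\min\{n,M\}$ for large $n$ and $M$.

Both proofs compare different cycles at the same component. Because the order is fixed, a cycle is nonexpansive up to an error of order $1/Q$. An oscillation used near the end of a run must therefore have been present much earlier, and a Hilbert-type inequality limits the total strength of the oscillations that can be maintained together.

We use the idea of taking earlier iterates as comparison points from [13, 18], and convex interpolation as in [15]. The rotating frames in Section 3.2 are familiar from the isoholonomic problem [10].

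## 2. Preliminaries

All constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. Complex Hilbert spaces are regarded as real ones, with the real part of the inner product. Rescaling $x$ and the $f_j$ changes $\alpha$ and $L$ to any prescribed positive values. It preserves distances measured in units of $\alpha L$ and function values measured in units of $\alpha L^2$.

**Lemma 2.1.** *We have $0\le\omega_{k,j}\le1$, $\omega_{k,M}=1$, and*
$$1+\sum_{k<j}(1-\omega_{k,j-1})\le M/Q,\qquad 1\le j\le M.$$

*Proof.* The first two assertions are clear, and they show that the left side is at most $M$. If $\mu<1$, then $\omega_{k,j-1}\ge1-\mu^{j-k}$, so the left side is also at most $1/(1-\mu)$. □

The next lemma expresses Moreau's observation [11] that an average of projections is a proximal map.

**Lemma 2.2.** *Let $T=\sum_i\beta_iP_{C_i}$. There is $\phi:H\to[0,\infty)$, vanishing on $C$, such that*
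$$\phi(y)-\phi(y')\le\langle y-Ty,\,Ty-Ty'\rangle\qquad(y,y'\in H).$$

*Proof.* The convex function $\Psi=\frac12\sum_i\beta_i\operatorname{dist}(\cdot,C_i)^2$ has the nonexpansive gradient $I-T$. Put $b=y-Ty$ and $b'=y'-Ty'$. The standard inequality for such functions [1, Theorem 18.15] reads
$$\Psi(y')\ge\Psi(y)+\langle b,y'-y\rangle+\tfrac12\|b'-b\|^2.$$
This is the assertion for $\phi(y)=\Psi(y)-\frac12\|b\|^2$. Convexity of the squared norm gives $\phi\ge0$. □

We also need a classical variant of Hilbert's inequality.

**Lemma 2.3.** *Let $\psi(1)\ge\psi(2)\ge\dots\ge0$ be finitely supported, with $\psi(h)\le1/h$. For finite sequences $(u_i)$ and $(v_i)$ in a Hilbert space,*
$$\Big|\sum_{i\ne l}\operatorname{sgn}(i-l)\,\psi(|i-l|)\langle u_i,v_l\rangle\Big|\le2(1+\pi)\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

*Proof.* By Parseval's identity it suffices to show that $|\sum_h\psi(h)\sin h\theta|\le1+\pi$ for $0<\theta\le\pi$. The terms with $h\le1/\theta$ contribute at most $1$. By Abel summation, the others contribute at most $\theta/\sin(\theta/2)\le\pi$. □

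## 3. Worst-case analysis of the last iterate

### 3.1. Upper bound

Until Theorem 3.3 we normalize $\alpha=1/M$ and $L=1$, and put $F=f/M$. For cycle $i$ define
$$g_{ij}=\nabla f_j(x_{i,j-1}),\qquad G_i=\frac1M\sum_jg_{ij},\qquad b_i=x_{i,M}-x_{i+1},$$
$$w_i=x_i-x_{i+1}=G_i+b_i,\qquad \hat x_i=\tfrac12(x_i+x_{i+1}),$$
$$V_i=\frac1M\sum_jf_j(x_{i,j-1})+\phi(x_{i,M})+\tfrac14\|b_i\|^2.$$
Give $H^M$ the inner product $\frac1M\sum_j\langle u_j,v_j\rangle$. Then $g_i=(g_{ij})_j$ has norm at most $1$. The operator
$$(Ju)_j=\frac1{2M}\sum_k\operatorname{sgn}(j-k)u_k$$
is skew-adjoint and has norm at most $1/2$. Hence
$$\Omega_{il}=\langle g_i,Jg_l\rangle+\tfrac12\big(\langle b_i,G_l\rangle-\langle G_i,b_l\rangle\big)$$
satisfies $\Omega_{il}=-\Omega_{li}$.

**Lemma 3.1.** *For all $i,l\ge0$ and $x^*\in S$,*
$$V_i-V_l\le\langle w_i,\hat x_i-\hat x_l\rangle+\Omega_{il}+2/Q, \tag{3.1}$$
$$\|x_{i+1}-x_{l+1}\|^2\le\|x_i-x_l\|^2+8/Q, \tag{3.2}$$
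$$V_i-V_l+\tfrac14\|b_i\|^2\le\tfrac12\|x_i-x_{l+1}\|^2-\tfrac12\|x_{i+1}-x_{l+1}\|^2+3, \tag{3.3}$$
$$V_i-F(x^*)\le\tfrac12\|x_i-x^*\|^2-\tfrac12\|x_{i+1}-x^*\|^2+1. \tag{3.4}$$

*Proof.* From (1.2),
$$x_{i,j-1}=\hat x_i+\tfrac12b_i-(Jg_i)_j+e_{ij},\qquad e_{ij}=\frac{g_{ij}}{2M}+\frac1M\sum_{k<j}(1-\omega_{k,j-1})g_{ik}.$$
Lemma 2.1 gives $\|e_{ij}\|\le1/Q$. By convexity and $\langle g_i,Jg_i\rangle=0$,
$$\frac1M\sum_j\big(f_j(x_{i,j-1})-f_j(x_{l,j-1})\big)\le\big\langle G_i,\hat x_i-\hat x_l+\tfrac12(b_i-b_l)\big\rangle+\langle g_i,Jg_l\rangle+\frac2Q.$$
By Lemma 2.2,
$$\phi(x_{i,M})-\phi(x_{l,M})\le\big\langle b_i,\hat x_i-\hat x_l-\tfrac12(w_i-w_l)\big\rangle.$$
Adding these inequalities and $\frac14\|b_i\|^2-\frac14\|b_l\|^2\le\frac12\langle b_i,b_i-b_l\rangle$ gives (3.1). Adding (3.1) for $(i,l)$ and for $(l,i)$ gives (3.2).

Comparing in the same way with a single point $z=Ty$, we obtain
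$$V_i+\tfrac14\|b_i\|^2-F(z)-\phi(y)\le\langle w_i,\hat x_i-z\rangle+1=\tfrac12\|x_i-z\|^2-\tfrac12\|x_{i+1}-z\|^2+1.$$
The choice $y=x^*$ gives (3.4). For (3.3), take $y=x_{l,M}$. Since
$$\|x_{l+1}-x_{l,j-1}\|\le1+\|b_l\|\le2+\tfrac14\|b_l\|^2,$$
we have $F(x_{l+1})+\phi(x_{l,M})\le V_l+2$. □

Fix $n$. For integers $k\ge1$ let
$$v(k)=\min\{V_i:\max\{0,n+1-k\}\le i\le n\}.$$
We first note that
$$v(k)-v(K)\le3K/k\qquad(k\le K). \tag{3.5}$$
Indeed, let $l$ attain $v(K)$. If $l>n-k$, the left side is zero. Otherwise, summing (3.3) over $l<i\le n$ gives $k(v(k)-v(K))\le3(n-l)\le 3K$.

Repeated use of (3.5) with $K=2k$ yields the usual factor $\log n$. The next proposition improves on this.

**Proposition 3.2.** *If $2\le R\le2Q$ and $k\le K\le Rk$, then*
$$v(k)-v(K)\lesssim\frac{\log R}{\log\log(16+R)}.$$

*Proof.* Discard all cycles before one attaining $v(K)$, renumber, and subtract a constant from the $V_i$. This can only decrease $K$. We may therefore assume that $K=n+1$, $V_0=0$, and $V_i\ge0$ for $i\le n$. By (3.5) we may also assume $K\ge4k$. Summing (3.3) with $l=0$ gives
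$$\sum_{i=1}^h\big(V_i+\tfrac14\|b_i\|^2\big)+\tfrac12\|x_{h+1}-x_1\|^2\le3h\qquad(1\le h\le n). \tag{3.6}$$

*Step 1: oscillations in the first half.* Let $p=\lceil K/2\rceil$ and
$$A_h=\sum_{l=1}^{p+1-h}\|x_{l+h}-x_l\|^2.$$
Then $A_0=0$, and $A_1\le26p$ by (3.6). Insert the identity
$$4\langle w_i,\hat x_i-\hat x_l\rangle=\|x_i-x_l\|^2-\|x_{i+1}-x_{l+1}\|^2+\|x_i-x_{l+1}\|^2-\|x_{i+1}-x_l\|^2$$
into (3.1), take $i=l+h$, and sum over $1\le l\le p-h$. The first two squares telescope to at most $\|x_{h+1}-x_1\|^2\le6h$. Also $\sum_l(V_{l+h}-V_l)\ge-\sum_{l=1}^hV_l\ge-3h$. Hence
$$A_{h+1}-A_{h-1}\le18h+4\sum_{l=1}^{p-h}\Omega_{l+h,l}+\frac{8p}Q\qquad(1\le h<p). \tag{3.7}$$

Let $\psi(h)=1/(h+k)$ for $1\le h<p$, and $\psi(h)=0$ for $h\ge p$. By skew symmetry, Lemma 2.3 and (3.6),
$$\sum_h\psi(h)\sum_{l=1}^{p-h}\Omega_{l+h,l}=\frac12\sum_{\substack{1\le i,l\le p\\ i\ne l}}\operatorname{sgn}(i-l)\psi(|i-l|)\Omega_{il}\lesssim p.$$
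Moreover, $\sum_hh\psi(h)\le p$ and $\sum_h\psi(h)\le p/k\le2Q$. Multiplying (3.7) by $\psi(h)$ and summing therefore gives
$$\sum_{h=2}^p\big(\psi(h-1)-\psi(h+1)\big)A_h\le\psi(2)A_1+O(p)\lesssim p.$$
All coefficients on the left are nonnegative, and those with $h>k$ are at least $1/(2h^2)$. Thus
$$\sum_{k<h\le p}A_h/h^2\lesssim p. \tag{3.8}$$

*Step 2: oscillations in the second half.* For $h\le K/4$ put
$$d_h=\max\{\|x_{i+h}-x_i\|^2:\ p\le i\le n+1-h\}.$$
The sum $A_h$ has at least $p/2$ terms. By (3.2), $d_h$ exceeds each of them by at most $8K/Q$. So $d_h\le2A_h/p+8K/Q$, and (3.8) gives
$$\sum_{k<h\le K/4}d_h/h^2\lesssim1+\frac K{kQ}\lesssim1. \tag{3.9}$$

*Step 3: crossing many scales at once.* Let $\rho\ge4$ be an integer and $k_r=k\rho^r$. We claim that, whenever $k_{r+1}\le K/4$,
$$\Delta_r:=v(k_r)-v(k_{r+1})\le9+\rho^2\sum_{k_r<h\le k_{r+1}}d_h/h^2. \tag{3.10}$$
Let $l$ attain $v(k_{r+1})$, so that $l+1\ge p$. If $l>n-3k_r$, then $\Delta_r=v(k_r)-v(3k_r)\le9$.

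Otherwise, take any of the $k_r$ integers $a$ with $n+2-2k_r\le a\le n+1-k_r$. Summing (3.3) over $a\le i\le n$ gives
$$k_r\Delta_r\le\tfrac12d_{a-l-1}+6k_r.$$
The lags $a-l-1$ are distinct and lie in $(k_r,k_{r+1}]$. Summing over $a$ and dividing by $k_r^2$ proves (3.10).

Let $t$ be the largest index with $k_t\le K/4$. Then $t\le\log R/\log\rho$, and $v(k_t)-v(K)\le12\rho$ by (3.5). Together with (3.9) and (3.10), this gives
$$v(k)-v(K)\lesssim\frac{\log R}{\log\rho}+\rho^2.$$
Choose $\rho=4+\lfloor(\log R)^{1/4}\rfloor$. □

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 1.1 with $\operatorname{dist}(x_0,S)\le D$. For all $n\ge1$,*
$$f(x_n)-f^*\le\frac{D^2}{2\alpha(n+1)}+O\big(\alpha M^2L^2\Gamma_n\big).$$

*Proof.* We work in the normalized setting. Since $\|x_{n,j-1}-x_n\|\le1$ and $\phi\ge0$, we have $F(x_n)\le v(1)+1$. Summing (3.4) gives
$$v(n+1)\le F(x^*)+1+\frac{D^2}{2(n+1)}.$$
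Let $R=\max\{2,\lfloor\min\{n,Q\}\rfloor\}$. Apply Proposition 3.2 to the pairs $(1,R),(R,R^2),\dots$. At most $2\log(n+1)/\log R$ pairs are needed to reach $n+1$, so $v(1)-v(n+1)\lesssim\Gamma_n$. Since $\Gamma_n\gtrsim1$, rescaling completes the proof. □

### 3.2. A curve along which the objective increases

The example will follow a curve, one unit of time per cycle. A given component is evaluated only at times that differ by integers, so the convexity inequalities are needed only for such pairs of times.

**Proposition 3.4.** *For $Q\ge1$ and $n\ge1$, there are an $O(1)$-Lipschitz curve $X$ on $[0,n+1]$, with values in a Hilbert space, and a nondecreasing function $\Phi\ge0$ with $\Phi(1)\le1$ and $\Phi(n)\gtrsim\Gamma_n$, such that*
$$\langle-\dot X(t),X(t)-X(\bar t)\rangle\ge\Phi(t)-\Phi(\bar t)-O(1/Q) \tag{3.11}$$
*for almost every $t$ and every $\bar t\in[0,n+1]$ with $\bar t-t\in\mathbb Z$.*

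*Proof.* Put
$$\Lambda=\log(16+\min\{n,Q\}),\quad\varepsilon=\Lambda^{-3},\quad\eta=\frac1{12\log\Lambda},\quad s_0=\Lambda^3,\quad s_1=s_0+n+1.$$
We use the reversed time $s=s_1-t\in[s_0,s_1]$ and set $\Phi(t)=\eta\log(s_1/s)$. Since $e<\Lambda\le\log(16+n)$, this function has the stated properties.

Suppose that $h=\bar s-s$ is an integer. Write $\ell=\log(\bar s/s)$ and $\ell_*=\min\{|\ell|,1\}$. For a curve $Y$ put
$$[Y]=\langle Y'(s),Y(s)-Y(\bar s)\rangle.$$
This quantity is additive over orthogonal sums. We need a curve of speed $O(1)$ with $[Y]\ge\eta\ell-O(1/Q)$, and we build it from three parts.

*Part 1: a curve for $\ell\le1/\eta$.* Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$. By Fourier inversion, $u\chi(u)=\int b(\lambda)\sin(\lambda u)\,d\lambda$ for a real odd Schwartz function $b$. The positive measure $d\nu=\pi^{-1}b_+\,d\lambda$ has finite moments and satisfies
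$$2\pi\int\sin(\lambda u)\,d\nu=u\chi(u).$$
Define $Z(s)\in L^2(\nu;\mathbb C)$ by $Z(s)(\lambda)=\exp(\mathrm i(\lambda\eta\log s-2\pi s))$. Its speed is $O(1)$. Since $h$ is an integer and $1/s\le\varepsilon$,
$$[Z]=\int\Big(2\pi-\frac{\lambda\eta}s\Big)\sin(\lambda\eta\ell)\,d\nu\ge\eta\ell\,\chi(\eta\ell)-O(\varepsilon\ell_*).$$

*Part 2: a curve for $\ell>1/\eta$.* The function $\Theta(u)=4e^{-|u|}-e^{-|u|/4}$ has Fourier transform
$$\frac8{1+\lambda^2}-\frac8{1+16\lambda^2}\ge0.$$
Hence there is a continuous curve $y$ in a Hilbert space with $\langle y(u),y(\bar u)\rangle=\Theta(u-\bar u)$. Put
$$A(s)=\sqrt\varepsilon\int_{s_0}^sr^{-1/2}y(\log r)\,dr.$$
Its squared speed is $3\varepsilon/s$, and $[A]=-\varepsilon\int_0^\ell e^{u/2}\Theta(u)\,du$. Explicitly,
$$\frac{[A]}\varepsilon=\begin{cases}4(e^{\ell/4}-1)-8(1-e^{-\ell/2}),&\ell\ge0,\\[2pt] \frac83(1-e^{3\ell/2})-\frac43(1-e^{3\ell/4})\ge0,&\ell<0.\end{cases}$$
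Thus $[A]\ge4\varepsilon(e^{\ell/4}-1)_+-8\varepsilon\ell_*$.

Let $u=\eta\ell$. If $u\le1$, then $u\chi(u)\ge u$. If $u>1$, then $u\chi(u)\ge0$, and convexity gives
$$4\varepsilon(e^{\ell/4}-1)=4\varepsilon(\varepsilon^{-u}-1)\ge4(1-\varepsilon)u\ge u.$$
In both cases,
$$[Z]+[A]\ge\eta\ell-O(\varepsilon\ell_*). \tag{3.12}$$

*Part 3: a curve that absorbs the error in (3.12).* Let $k$ run over the powers of two in $[1,s_1]$. Let $\xi$ be a standard Cauchy variable, and put
$$\theta_k=\operatorname{dist}(2\Lambda\xi/k,\,2\pi\mathbb Z)\,\mathbf 1_{\{|\xi|\le Q\}}\in[0,\pi].$$
Integration against the Cauchy density gives
$$\mathbb E\theta_k\lesssim\frac\Lambda k\log(2+\min\{k,Q\})\lesssim\frac{\Lambda^2}k.$$
In the space of square-integrable $\mathbb C^2$-valued random variables define the unit vectors
$$U_k(s)=\Big(\sqrt{1-\theta_k/2\pi}\;e^{\mathrm i\theta_ks},\ \sqrt{\theta_k/2\pi}\;e^{\mathrm i(\theta_k-2\pi)s}\Big).$$
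For each value of $\xi$ we have $U_k(\bar s)=e^{\mathrm i\theta_kh}U_k(s)$, and the Hermitian product of $U_k'(s)$ with $U_k(s)$ is zero. Therefore
$$\langle U_k'(s),U_k(s)\rangle=\langle U_k'(s),U_k(\bar s)\rangle=0,\qquad\|U_k'\|^2=\mathbb E\,\theta_k(2\pi-\theta_k)\lesssim\Lambda^2/k.$$
Since $\mathbb E\cos(u\xi)=e^{-|u|}$ and $\mathbb P(|\xi|>Q)\le1/Q$, we also have
$$\langle U_k(s),U_k(\bar s)\rangle=\mathbb E\cos(\theta_kh)\le e^{-2\Lambda|h|/k}+2/Q.$$

Define the amplitudes by
$$a(u)=\begin{cases}e^{\Lambda(u-2)-2},&0\le u\le2,\\ e^{u-4},&2\le u\le4,\\ (1-(u-4)/Q)_+,&u\ge4,\end{cases}\qquad r_k(s)=\sqrt{\varepsilon k}\,\Big(a(s/k)-\frac{e^{-2}}{16+Q}\Big)_+.$$
Let $B$ be the orthogonal sum of the curves $B_k=r_kU_k$. Call $k$ *active* at $s$ if $r_k(s)>0$. Inactive indices have $B_k'(s)=0$ for almost every $s$.

There are $O(\Lambda)$ active indices. If $Q>n$, this bounds the number of all indices. If $Q\le n$, an active index satisfies $1<s/k<Q+4$. Since $|a'|\le\Lambda$, it follows that
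$$\|B'\|^2=\sum_k\big((r_k')^2+r_k^2\|U_k'\|^2\big)\lesssim\Lambda\cdot\varepsilon\Lambda^2=1.$$

Next,
$$[B_k]=r_k'(s)\big(r_k(s)-r_k(\bar s)\langle U_k(s),U_k(\bar s)\rangle\big).$$
Let $k$ be active and $u=s/k$. If $u>4$, then $|[B_k]|\le2\varepsilon/Q$. If $u<4$, then $0\le a'(u)\le\Lambda$ and $a(\bar s/k)\le a(u)e^{\Lambda|h|/k}$, so
$$[B_k]\ge\varepsilon a'(u)\Big(a(u)\big(1-e^{-\Lambda|h|/k}\big)-3/Q\Big).$$
For almost every $s$, some active $k$ has $2<u<4$. For that index, $a'(u)a(u)\ge e^{-4}$ and $|h|/k\ge2|e^\ell-1|\ge\ell_*$. Summing over the active indices gives
$$[B]\ge\tfrac12e^{-4}\varepsilon\ell_*-O(1/Q). \tag{3.13}$$

By (3.12) and (3.13), the curve $Y=(Z,A,c_0B)$ has the required properties for a large absolute constant $c_0$. Take $X(t)=Y(s_1-t)$. □

### 3.3. Lower bound

**Theorem 3.5.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $M\ge1$, $\mu\ge0$, $\alpha,L>0$ and $n\ge n_0$, there are an unconstrained finite-dimensional problem (1.1), with convex $L$-Lipschitz components of class $C^\infty$, and a point $x_0$ with $\operatorname{dist}(x_0,S)\le\alpha ML$, such that Algorithm 1.1 satisfies*
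$$f(x_n)-f^*\ge c\,\alpha M^2L^2\Gamma_n.$$

*Proof.* Only the first $m=q\tau$ components will be nonzero, and we take $\alpha=1/m$. The integers $q$ and $\tau$ are chosen as follows.

- *Case I: $Q\ge128$.* Put $\gamma=1-\mu=Q/M$, $\tau=\lceil1/(10\gamma)\rceil$ and $q=\lfloor M/(2\tau)\rfloor$. Since $\tau\le2M/Q$, we have $q\ge2$ and $M/4\le m\le M/2$.
- *Case II: $Q<128$.* Put $q=1$ and $\tau=\lceil M/2048\rceil$.

In both cases $m\asymp M$. We prescribe a gradient for every pair $(i,j)$ with $0\le i\le n$ and $1\le j\le m$, and compute the points $x_{i,j-1}$ from (1.2). We then find convex functions having these gradients at these points.

*Step 1: following the curve.* Let $I_{ij}=[i+\frac{j-1}m,i+\frac jm]$. With $X$ and $\Phi$ from Proposition 3.4, put
$$p_{ij}=-m\int_{I_{ij}}\dot X,\qquad\varphi_{ij}=m\int_{I_{ij}}\Phi.$$
Start at $X(0)$ and use the gradients $p_{ij}$. Cycle $i$ then starts at $X(i)$. By Lemma 2.1, its $j$th evaluation point $\xi_{ij}$ is within $O(1/Q)$ of $X(t)$ for every $t\in I_{ij}$. Averaging (3.11) over $I_{ij}$, with $\bar t=t+l-i$, gives
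$$\langle p_{ij},\xi_{ij}-\xi_{lj}\rangle\ge\varphi_{ij}-\varphi_{lj}-O(1/Q). \tag{3.14}$$

*Step 2: removing the error term.* Add an orthogonal space with orthonormal basis $e_0,e_1,\dots$. Divide the pairs $(i,j)$, in chronological order, into blocks $b=0,1,\dots$ of $\tau$ pairs each. In block $b$ prescribe the gradient $\tilde p_{ij}=\kappa(e_b-e_{b+1})$, and start at $\kappa\tau e_0/m$. The absolute constant $\kappa$ is chosen below.

Fix $(i,j)$ in block $b$. Give weight $1$ to the pairs of earlier cycles, weight $\omega_{k,j-1}$ to $(i,k)$ for $k<j$, and weight $0$ to all other pairs. Let $W_a$ be the total weight of block $a$, and put $W_{-1}=\tau$. The evaluation point in the new space is
$$\zeta_{ij}=\frac\kappa m\sum_{a\ge0}(W_{a-1}-W_a)e_a,\qquad\text{so}\qquad\langle\tilde p_{ij},\zeta_{ij}\rangle=\frac{\kappa^2}m(W_{b-1}-2W_b).$$
The same formula for $\zeta_{lj}$ shows that $\langle\tilde p_{ij},\zeta_{lj}\rangle\le0$ for $l\ne i$. The only exception occurs when $q=1$ and $l=i-1$, and there the product equals $\kappa^2W_b/m$.

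In Case I, let $k<j\le m$ and $d=j-k\le2\tau-1$. Then
$$\gamma d\Big(1-\frac{\gamma(d-1)}2\Big)\le1-\mu^d\le\gamma d,\qquad1-e^{-Q/2}\le1-\mu^{M-k+1}\le1.$$
Consequently $0.9\gamma d\le\omega_{k,j-1}\le1.1\gamma d$. Let $r\le\tau-1$ be the number of pairs preceding $(i,j)$ in its block. Then $2W_b\le1.1\gamma r\tau$. If block $b-1$ lies in the same cycle, then $W_{b-1}\ge0.9\gamma(r\tau+\tau^2/2)$, and hence
$$W_{b-1}-2W_b\ge\gamma\tau^2/4\ge\tau/40.$$
Otherwise $W_{b-1}=\tau$ and $2W_b\le0.11\tau$, so the lower bound $\tau/40$ holds again. Also $\tau/m\ge1/(5Q)$.

In Case II, we have $\omega_{k,j-1}\le1/4$ for $k<j\le m$. To see this, note that $k$ and $d=j-k$ are less than $M/2048$. If $\mu\ge1$, then $\omega_{k,j-1}\le d/(M-k+1)$. If $\mu<1$, then $\mu^r\ge1/2$ for integers $0\le r\le M/256$, so $\omega_{k,j-1}\le512d/M$. It follows that $W_b\le\tau/4$, while $W_{b-1}=\tau=m$.

In both cases we have shown that
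$$\langle\tilde p_{ij},\zeta_{ij}-\zeta_{lj}\rangle\ge\frac{\kappa^2}{200Q}\qquad(l\ne i). \tag{3.15}$$
Put $z_{ij}=(\xi_{ij},\zeta_{ij})$ and
$$H_j(z)=\max_{0\le i\le n}\big\{\varphi_{ij}+\langle(p_{ij},\tilde p_{ij}),z-z_{ij}\rangle\big\}.$$
Take $\kappa$ large. By (3.14) and (3.15), the $i$th affine function is the only maximal one at $z_{ij}$. Thus $H_j$ has value $\varphi_{ij}\ge0$ and the prescribed gradient there. Moreover, $H_j$ is convex and $O(1)$-Lipschitz.

*Step 3: placing a solution near the start.* In Case II, let $f_j=\max\{H_j,-1\}$ for $j\le m$, and $x^*=(X(0),0)$. Here $\langle\tilde p_{ij},\zeta_{ij}\rangle\ge\kappa^2/2$. So (3.14) with $l=0$ gives
$$H_j(x^*)\le O(1)-\kappa^2/2,$$
where the $O(1)$ term does not depend on $\kappa$. For large $\kappa$, every $f_j$ is therefore constant near $x^*$.

In Case I, add one more coordinate $o\in\mathbb C$, and let $u_j=e^{2\pi\mathrm i(j-1)/m}$. Start this coordinate at $u_1$, and prescribe the gradients $m(u_j-u_{j+1})$, which have norm at most $2\pi$ and sum to zero. The evaluation points $o_j$ are the same in every cycle. By Lemma 2.1, $|o_j-u_j|\le8\pi/Q<1/4$. Define
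$$f_j(z,o)=\max\Big\{H_j(z)+m\langle u_j-u_{j+1},o-o_j\rangle,\ \ \kappa'\big(\tfrac12-\langle u_j,o\rangle\big)\Big\}.$$
The second entry is negative at the evaluation points, so the prescribed values and gradients are retained. Let $x^*$ be obtained from $x_0$ by setting $o=0$. The first entry is $O(1)$ at $x^*$, so for a large absolute constant $\kappa'$ the second is strictly larger there. Since $\sum_ju_j=0$, the sum $f$ is constant near $x^*$.

In both cases convexity shows that $x^*$ is a minimizer. Furthermore $\|x_0-x^*\|=O(1)$ and $f^*\le O(m)$.

*Step 4: smoothing and rescaling.* Restrict the functions to the finite-dimensional span of the points and gradients used above. Convolve each $f_j$ with a smooth even probability density of small support. This preserves convexity and the Lipschitz bound. It also leaves $f_j$ unchanged near $x^*$ and near its evaluation points, because $f_j$ is affine there.

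By induction, Algorithm 1.1 follows the prescribed trajectory. Since $\|x_n-x_{n,j-1}\|=O(1)$,
$$f(x_n)-f^*\ge\sum_{j=1}^m\varphi_{nj}-O(m)\ge m\big(\Phi(n)-O(1)\big).$$
As $\Gamma_n\to\infty$ uniformly in $Q$, the right side is $\gtrsim m\Gamma_n$ for $n\ge n_0$. Choose an absolute constant $L$ bounding both the gradients and $\|x_0-x^*\|$. Then $\|x_0-x^*\|\le\alpha ML$ and $\alpha M^2L^2\asymp m$. Rescaling gives the theorem. □

### 3.4. Consequences

Fix $M$, $\mu$, $L$ and $D$. Let $E_n(\alpha)$ be the supremum of $f(x_n)-f^*$ over all Hilbert spaces, problems (1.1), weights $\beta_i$, and starting points with $\operatorname{dist}(x_0,S)\le D$.

**Corollary 3.6.** *Let $n\ge n_0$. If $\alpha ML\le D\le n\alpha ML$, then*
$$E_n(\alpha)\asymp\frac{D^2}{n\alpha}+\alpha M^2L^2\Gamma_n.$$
*Moreover,*
$$\inf_{0<\alpha\le D/(ML)}E_n(\alpha)\asymp MLD\sqrt{\Gamma_n/n}.$$

*Proof.* On $\mathbb R$, take identical smooth convex components that vanish on $(-\infty,0]$ and have slope $\min\{L,D/(2n\alpha M)\}$ on $[D/4,\infty)$. From $x_0=D$, all points of the first $n$ cycles remain in $[D/2,D]$. Hence
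$$E_n(\alpha)\ge\min\{MLD/4,\ D^2/(8n\alpha)\}.$$
Together with Theorems 3.3 and 3.5, this gives the first assertion. The lower bound in the second follows from the same estimates, the arithmetic–geometric mean inequality, and $\Gamma_n\le n$. For the upper bound take $\alpha=D/(ML\sqrt{n\Gamma_n})$. □

**Corollary 3.7.** *For all $M\ge1$, $\mu\ge0$ and $\alpha,L>0$, there are an unconstrained problem (1.1) in $\ell^2$ and a starting point for which $\limsup_nf(x_n)=+\infty$. In particular, the lower limit in (1.3) cannot be replaced by an upper limit, whatever the constant.*

*Proof.* For $r\ge1$ apply Theorem 3.5 with $L_r=2^{-r}L$ and with increasing horizons $n_r\ge n_0$ such that $L_r^2\Gamma_{n_r}\to\infty$. After translating and subtracting constants, the $r$th problem has a minimizer at $0$, with $f_j^{(r)}(0)=0$ and $\|x_0^{(r)}\|\le\alpha ML_r$.

On the orthogonal sum of the spaces put $f_j(x)=\sum_rf_j^{(r)}(x^{(r)})$. The series converges by the Cauchy–Schwarz inequality, and the gradients of its partial sums converge uniformly. So $f_j$ is convex, continuously differentiable and $L$-Lipschitz, and $f^*=0$. The algorithm acts separately on each summand, and each objective $\sum_jf_j^{(r)}$ is nonnegative. Hence
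$$f(x_{n_r})\ge c\alpha M^2L_r^2\Gamma_{n_r}\to\infty.\qquad\square$$

## 4. Conclusion

For convex Lipschitz components, a fixed order and a constant stepsize, passing from the lower limit in (1.3) to the last iterate costs a factor of order $\Gamma_n$. This is sharp for every $M$ and $\mu$ in the range of Corollary 3.6, and the dependence on $\mu$ is through $(1-\mu)M$ alone. Like (1.3), the upper bound concerns the objective value and makes no assertion about feasibility when $N\ge2$. The examples have growing dimension, and the upper bound uses the same order in every cycle. Fixed dimensions and changing orders are not settled here.
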